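# How Much Averaged Smoothness Does Variance Reduction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction finds an $\epsilon$-stationary point of a non-convex function with $O(\epsilon^{-3})$ stochastic gradients instead of $O(\epsilon^{-4})$, provided these gradients are Lipschitz in mean square. Reisizadeh, Li, Das and Jadbabaie (2023) showed that the Lipschitz constant may grow like $L_0+L_1\|\nabla F\|$. We determine how far this hypothesis can be relaxed. We keep the objective $(L_0,L_1)$-smooth and replace the mean-square constant by an arbitrary larger non-decreasing function of $\|\nabla F\|$, which may be infinite. For every such function we find the minimax complexity up to absolute constants, for both stochastic and finite-sum problems. In particular, suppose $F$ is $L_0$-smooth, the initial gap is $\Delta$, the variance is $\sigma^2$, and averaged smoothness holds only where $\|\nabla F\|<G$. Then every randomized algorithm needs $\Omega(\Delta L_0\sigma^2G^{-2}\epsilon^{-2})$ gradients, and the $\epsilon^{-3}$ rate survives exactly when $G=\Omega(\sqrt{\sigma\epsilon})$. For sums of $n$ functions the threshold is $n^{1/4}\epsilon$.

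## 1 Introduction

Consider the search for an $\epsilon$-stationary point, $\|\nabla F(x)\|\le\epsilon$, of a non-convex function on $\mathbb R^d$ given in the *stochastic* form
$$F(x)=\mathbb E_\xi[f(x;\xi)] \tag{1}$$
or the *finite-sum* form
$$F(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{2}$$
Motivated by language models, Zhang et al. (2020a) proposed bounding the curvature of $F$ by $L(\|\nabla F\|)$, where $L(g)=L_0+L_1g$. Under this condition alone, clipped gradient methods use $O(\epsilon^{-4})$ gradients for (1) and $O(n\epsilon^{-2})$ for (2).

Reisizadeh et al. (2023) lowered these costs to $O(\epsilon^{-3})$ and $O(n+\sqrt n\epsilon^{-2})$. They assume that $L(\|\nabla F\|)$ also bounds the mean-square curvature of the samples. The exponents are optimal, so any substantial improvement must weaken this hypothesis. The hypothesis has an unusual feature: it controls the *noise* through the norm of the *full* gradient, and so asks less where $F$ is steep. This raises the following question.

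> *How fast may the averaged smoothness grow with the gradient norm, and where is it needed at all?*

Let $\ell(\|\nabla F\|)$ bound the mean-square curvature, where $\ell\ge L$ is non-decreasing. Put $N=\sigma^2/\epsilon^2$ for (1) and $N=n$ for (2). In the accuracy range $\epsilon\le L_0/L_1$, which contains that of Reisizadeh et al., we prove that the minimax complexity is
$$\Theta\left(N+\Delta\,\sup_{g\ge\epsilon}\,\min\left\{\frac{N L(g)}{g^2},\ \frac{\sqrt N\,\ell(g)}{g\,\epsilon}\right\}\right). \tag{3}$$
The constants do not depend on $\ell$, and no logarithms are hidden.

As an illustration, let $L_1=0$ and assume no averaged smoothness where $\|\nabla F\|\ge G$. One might expect this region to cost what SGD pays to reach accuracy $G$, namely $\Delta L_0\sigma^2/G^4$. The true cost is larger by a factor $(G/\epsilon)^2$. An algorithm can be forced to cross the steep region many times, and after each crossing it must rebuild a gradient estimate of accuracy $\epsilon$. Table 1 shows the resulting rates.

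| Averaged smoothness holds | Lower bound | Stochastic | Finite-sum |
|---|---|---|---|
| everywhere | Arjevani et al. (2023); Fang et al. (2018) | $\sigma\epsilon^{-3}$ | $\sqrt n\,\epsilon^{-2}$ |
| nowhere | Arjevani et al. (2023), for (1) | $\sigma^2\epsilon^{-4}$ | $n\epsilon^{-2}$ |
| at gradient norms below $G$ | **This paper** | $\sigma\epsilon^{-3}+\sigma^2G^{-2}\epsilon^{-2}$ | $\sqrt n\,\epsilon^{-2}+nG^{-2}$ |

*Table 1. Tight rates for $L_1=0$ and $G\ge\epsilon$, omitting the factor $\Delta L_0$ and the additive term $N$.*

**Contributions.** The main result is the lower bound in (3), which holds for all randomized algorithms (Theorem 1). A variant of the method of Reisizadeh et al. matches it (Theorem 2). Together they identify the weakest growth condition that preserves the variance-reduced rate (Corollary 3). Linear growth is the boundary, but its slope can be raised from $L_1$ to $L_0/\epsilon$, and it is needed only below an explicit gradient level.

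**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $t_+=\max\{t,0\}$, applied entrywise to vectors. The letters $c,C$ and the symbols $O,\Omega,\Theta$ refer to absolute constants unless stated otherwise.

**Related work.**

**Generalized smoothness.** The first-order form of $(L_0,L_1)$-smoothness is due to Zhang et al. (2020b). Chen et al. (2023) and Liu et al. (2023) also obtain $\epsilon^{-3}$ rates, with sample smoothness that grows at most linearly in a gradient norm. Li et al. (2023) introduced general growth functions for the curvature of the objective. We apply that idea to the samples, and follow Chen et al. in taking a maximum along a segment.

**Lower bounds.** The closest work is Arjevani et al. (2023), which settles the two extreme cases of (1) for $L_1=0$. Liang and Luo (2026) find the optimal dependence on $L_1$ without averaged smoothness. For (2), the $\sqrt n\epsilon^{-2}$ bound is due to Fang et al. (2018) and Zhou and Gu (2019), and the additive $n$ appears in Li et al. (2021). Peng et al. (2026) extend it to individually smooth components. To our knowledge, no earlier lower bound lets the regularity of the noise depend on the gradient level separately from that of the objective.

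**Techniques.** Randomly rotated chains come from Woodworth and Srebro (2016) and Carmon et al. (2020). Gates that confine the noise to one link come from Arjevani et al. We spread each hidden direction over all components, in the spirit of the dense hiding of Peng et al. The new element is a chain with two gradient scales, in which the noise changes only at the larger one. Our algorithm uses the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018) and the $\|v\|^{-2}$ learning rate of Reisizadeh et al.

## 2 Preliminaries

### 2.1 Smoothness of the objective and of the samples

Fix $L_0>0$ and $L_1\ge0$. We often use that $L(g)$ is non-decreasing while $L(g)/g$ is decreasing.

**Assumption 1 ($(L_0,L_1)$-smooth objective).** We have $F(0)-\inf F\le\Delta$, and whenever $L_1\|x-y\|\le1$,
$$\|\nabla F(x)-\nabla F(y)\|\le L(\|\nabla F(x)\|)\,\|x-y\|.$$

For such $x,y$, integration gives
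$$F(y)-F(x)\le\langle\nabla F(x),y-x\rangle+\tfrac12L(\|\nabla F(x)\|)\|y-x\|^2. \tag{4}$$

A *profile* is a non-decreasing function $\ell:[0,\infty)\to(0,\infty]$ with $\ell\ge L$. In setting (2), $\xi$ denotes a uniform index.

**Assumption 2 (Averaged $\ell$-smoothness).** For all $x\ne y$,
$$\Big(\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\Big)^{1/2}\le\ell\Big(\max_{z\in[x,y]}\|\nabla F(z)\|\Big)\,\|x-y\|.$$

The hypothesis of Reisizadeh et al. bounds the left side by $L(\|\nabla F(x)\|)\|x-y\|$ when $L_1\|x-y\|\le1$. Subdividing the segment shows that it implies Assumption 2 with $\ell=L$. Conversely, Assumptions 1 and 2 with $\ell=L$ imply their hypothesis with constants $(2L_0,2L_1)$. Larger profiles therefore relax it.

**Assumption 3 (Setting (1) only).** For all $x$, we have $\mathbb E\nabla f(x;\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.

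### 2.2 Gradient complexity

A query returns the value and gradient of one sample function at one point. In (2) the algorithm chooses the index. In (1) it may draw new samples and reuse old ones. The *complexity* is the least number of queries with which some randomized algorithm returns an $\epsilon$-stationary point with probability at least $1/2$, on every admissible instance in every dimension.

With $N\ge1$ as in the introduction, define
$$\Lambda(g)=\min\left\{\frac{NL(g)}{g^2},\frac{\sqrt N\ell(g)}{g\epsilon}\right\},\qquad \Lambda^*=\sup_{g\ge\epsilon}\Lambda(g).$$
Since $\ell\ge L$,
$$\sqrt N\,L(\epsilon)/\epsilon^2\le\Lambda(\epsilon)\le\Lambda^*\le N L(\epsilon)/\epsilon^2. \tag{5}$$
For $g\ge\sqrt N\epsilon$ we have $\Lambda(g)\le NL(\epsilon)/(\epsilon g)\le\Lambda(\epsilon)$. So the supremum may be restricted to $[\epsilon,\sqrt N\epsilon]$.

## 3 Main Results

### 3.1 The lower bound

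**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ such that the following holds in both settings and for every profile. If $N\ge C$, $L_1\epsilon\le L_0$ and $8\epsilon^2\le\Delta L_0$, then the complexity is at least $c(N+\Delta\Lambda^*)$.*

*Proof.* See Appendix A.

**Challenge.** Standard chains switch on the noise for the next link at points where the gradient has order $\epsilon$. To exploit $\ell(G)$, the switch must take place only where $\|\nabla F\|\ge G$, and this must be true on all of $\mathbb R^d$. When $L_1>0$ there is a second difficulty. The steep regions must be thinner than the flat ones by a logarithmic factor, and switching across a thin region tends to inflate the variance.

**Proof sketch.** Each link is a plateau of slope about $\epsilon$, followed by a cliff of slope about $G$ and width $\lambda$. The downhill direction on the plateau is a normalized sum of $\Theta(N)$ orthogonal vectors, one per component, so finding the cliff takes $\Omega(N)$ queries. Using orthogonal vectors also prevents the variance from inflating. The gradient noise is locally constant away from the steep regions.

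The smoothness of $F$ requires $\lambda\gtrsim G/L(G)$. Switching noise of size $\sqrt N\epsilon$ requires $\lambda\gtrsim\sqrt N\epsilon/\ell(G)$. The gap $\Delta$ pays for about $\Delta/(G\lambda)$ links, which gives $\Delta\Lambda(G)$ queries.

### 3.2 A matching algorithm

By (5), there is a unique $\bar G\ge\epsilon$ with $NL(\bar G)/\bar G^2=\Lambda^*$. Set
$$\theta=\frac1{100},\qquad D=\frac{\theta N}{\Lambda^*},\qquad q=\left\lceil\frac N{\theta^2}\right\rceil,\qquad J=\left\lceil\frac{20\Delta}D\right\rceil.$$

**Algorithm 1.** Start from $z_0=0$ and run the following epoch for $j=0,\dots,J-1$.

1. Set $x_0=z_j$. Let $v_0$ be the full gradient at $x_0$ in (2), or the mean of $q$ sample gradients in (1).
2. For $k=0,\dots,q-1$, apply the first case that holds.
   - If $\|v_k\|\le\epsilon/2$, leave the loop.
   - If $\|v_k\|\ge\bar G/2$, take the *long step* $x_{k+1}=x_k-Dv_k/\|v_k\|^2$ and leave the loop.
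   - Otherwise take the *short step* $x_{k+1}=x_k-(D/q)v_k/\|v_k\|^2$. With a fresh $\xi$, set $v_{k+1}=v_k+\nabla f(x_{k+1};\xi)-\nabla f(x_k;\xi)$.
3. Let $y_j$ be the last iterate. In (2), compute $\hat\delta=F(y_j)-F(z_j)$. In (1), compute
$$\hat\delta=\sum_k\Big[\langle g_k,x_{k+1}-x_k\rangle+\tfrac12L(\|g_k\|)\|x_{k+1}-x_k\|^2\Big]. \tag{6}$$
Here $g_k$ averages fresh sample gradients at $x_k$: one for a short step and $q$ for a long step.
4. Set $z_{j+1}=y_j$ if $\hat\delta<0$, and $z_{j+1}=z_j$ otherwise.

Return a uniformly random $y_j$.

The test in steps 3 and 4 protects against an inaccurate estimate leading the iterates into a region where Assumption 2 says nothing.

**Theorem 2 (Upper bound).** *In both settings, for every profile and all $N\ge1$, Algorithm 1 makes $O(N+\Delta\Lambda^*)$ queries and returns an $\epsilon$-stationary point with probability at least $3/4$.*

*Proof.* See Appendix B.

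### 3.3 Stochastic and finite-sum consequences

Assume the hypotheses of Theorem 1. For $G\ge\epsilon$, let $\ell_G$ equal $L$ on $[0,G)$ and $\infty$ on $[G,\infty)$. For this profile,
$$\Lambda^*=\max\{\sqrt NL(\epsilon)/\epsilon^2,\ NL(G)/G^2\}.$$
Since $L_0\le L(\epsilon)\le2L_0$, we obtain the next two statements.

**Corollary 1 (Stochastic setting).** *For the profile $\ell_G$, the complexity is*
$$\Theta\left(\frac{\sigma^2}{\epsilon^2}+\frac{\Delta L_0\sigma}{\epsilon^3}+\frac{\Delta\sigma^2}{\epsilon^2}\Big(\frac{L_0}{G^2}+\frac{L_1}G\Big)\right).$$

For $G=\epsilon^\beta$ with $0\le\beta\le1$ and the other parameters fixed, the rate is $\epsilon^{-\max\{3,\,2+2\beta\}}$. Thus every exponent between 3 and 4 occurs.

**Corollary 2 (Finite-sum setting).** *For the profile $\ell_G$, the complexity is*
$$\Theta\left(n+\frac{\sqrt n\,\Delta L_0}{\epsilon^2}+n\Delta\Big(\frac{L_0}{G^2}+\frac{L_1}G\Big)\right).$$

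The variance-reduced rate is $N+\Delta\Lambda_0$, where $\Lambda_0=\sqrt NL_0/\epsilon^2$. By Theorems 1 and 2, a profile admits this rate for all $\Delta$ exactly when $\Lambda^*=O(\Lambda_0)$. Let $G_*$ solve $NL(G_*)/G_*^2=\Lambda_0$, so that
$$G_*=\Theta\big(N^{1/4}\epsilon+\sqrt N\,L_1\epsilon^2/L_0\big).$$

**Corollary 3 (The weakest profile).** *For $M\ge1$, consider the condition*
$$\ell(g)\le ML_0\,g/\epsilon\qquad\text{for all }\epsilon\le g<G_*/M. \tag{7}$$
*It is necessary for $\Lambda^*\le M\Lambda_0$ and sufficient for $\Lambda^*\le M^2\Lambda_0$.*

*Proof.* The first entry in the minimum defining $\Lambda(g)$ exceeds $M\Lambda_0$ for $g<G_*/M$, and is at most $M^2\Lambda_0$ for $g\ge G_*/M$. The inequality in (7) says that the second entry is at most $M\Lambda_0$. ∎

## 4 Conclusion

Up to constants, (7) is the furthest that the hypothesis of Reisizadeh et al. can be relaxed by changing its growth function. Below $G_*$, growth beyond $L_0g/\epsilon$ slows down every algorithm. Above $G_*$, no averaged smoothness is needed.

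Our lower bound uses high dimension and does not cover $\epsilon>L_0/L_1$. It also uses the local nature of Assumption 2, which allows very different noise on two plateaus separated by a cliff. Conditions that compare such plateaus directly may give smaller complexities.

# Appendices

## A Proof of Theorem 1

We build a sum of $m$ functions, with $m=n$ in (2) and $m=\lfloor c_0N\rfloor$ in (1). In the latter case $\xi$ is a uniform index. We let the algorithm choose indices in both settings, which can only help it. Write $\operatorname{rms}(X_i)=(\frac1m\sum_i\|X_i\|^2)^{1/2}$.

The component functions below have locally Lipschitz gradients, and Hessian bounds are meant almost everywhere. A continuous Hessian bound on an open set can be integrated along any segment in that set, by approximating the segment with generic translates.

**Scales.** Choose $g\in[\epsilon,\sqrt N\epsilon]$ with $\Lambda(g)\ge\Lambda^*/2$. For absolute constants $C_1,C_2\ge8$, put
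$$G=C_1g,\qquad\lambda=C_2\max\left\{\frac G{L(G)},\frac{\sqrt N\epsilon}{\ell(G)}\right\}.$$
Monotonicity of $L$ and $\ell$ gives
$$\frac N{G\lambda}=\frac{\Lambda(G)}{C_2}\ge\frac{\Lambda^*}{2C_1^2C_2}. \tag{8}$$
Let
$$\kappa=10^{-3},\qquad r=\frac1\kappa\int_0^{4G}\frac{du}{L(u)},\qquad w=2r+2\lambda,\qquad\tau=\frac{4w}{\sqrt m}.$$

Define a continuous ramp $\gamma$ by $\gamma=0$ on $(-\infty,0]$, $\gamma'=\kappa L(\gamma)$ on $(0,r)$, and $\gamma=4G$ on $[r,\infty)$. Define a cliff $h$ and a wall $p$ by $h(0)=p(0)=0$ and
$$h'(t)=\min\{\gamma(t-w),\gamma(2w-t)\},\qquad p'(t)=\gamma(t-w).$$
Thus $h'$ vanishes outside $[w,2w]$ and equals $4G$ when $|t-\frac32w|\le\lambda$. Also $p'=4G$ when $t\ge\frac32w-\lambda$.

**One block.** For $z\in\mathbb R^m$, let
$$a(z)=\operatorname{dist}\big(z,[\tau,\infty)^m\big),\qquad b(z)=\operatorname{dist}\big(z,[-\tau,\tau]^m\big).$$
Then $a(0)=4w$ and $\|z\|\le b(z)+4w$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set
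$$A(z)=\psi\Big(1+\frac{a(z)-\frac32w}\lambda\Big),\qquad B(z)=\psi\Big(\frac{a(z)-\frac32w}\lambda\Big)\,\psi\Big(\frac{\frac32w-b(z)}\lambda\Big).$$

**The chain.** For $T\ge1$ and $y=(y_1,\dots,y_T)\in(\mathbb R^m)^T$, define
$$H(y)=\sum_{j=1}^T\big[h(a(y_j))+p(b(y_j))\big],\qquad \Gamma_j(y)=B(y_j)\,\psi\Big(1-2\sum_{k<j}A(y_k)\Big),$$
$$\phi_i(y)=21\epsilon\sqrt m\sum_{j=1}^T\Gamma_j(y)\,y_{j,i},\qquad\bar f_i=H-\phi_i.$$
Let $\phi$ and $\bar F=H-\phi$ be the averages over $i$.

Call block $j$ *unfinished* if $a(y_j)>\frac32w$. Call $y$ *steep* if some block has $|a(y_j)-\frac32w|\le\lambda$ or $b(y_j)\ge\frac32w-\lambda$. Put
$$\nu(y)=\max_j\max\{h'(a(y_j)),\,p'(b(y_j))\}\le4G.$$

The following three lemmas are proved in Appendix C.

**Lemma 1 (Derivative bounds).** *For suitable absolute constants $c_0,C_1,C_2$, and $N$ larger than an absolute constant:*

1. *$H\ge0$, $H(0)\le CTG\lambda$ and $\|\nabla^2H\|\le3\kappa L(\nu)$.*
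2. *$|\phi|\le G\lambda$, $\|\nabla\phi\|\le G$ and $\|\nabla^2\phi\|\le L(G)/8$.*
3. *Each $\phi_i$ is bounded and Lipschitz, and $\operatorname{rms}(\nabla^2\phi_i)\le\ell(G)/2$. In setting (1), also $\operatorname{rms}(\nabla\phi_i)\le\sigma/2$.*
4. *Near a point that is not steep, $\phi_i(y)=21\epsilon\sqrt m\,y_{j,i}$, where $j$ is the first unfinished block. If there is no such block, $\phi_i=0$ nearby.*

**Lemma 2 (Large gradients).** *Let $0\le\mu\le\epsilon/(6w)$ and $v=\nabla\bar F(y)+\mu y$. If $y$ is steep, then $\|v\|\ge2G$. Otherwise $\|v\|\ge\nu(y)-22\epsilon$. In either case, $\|v\|\ge2\epsilon$ if some block is unfinished.*

**Embedding.** Let $U\in\mathbb R^{d\times mT}$ have orthonormal columns $u_{j,i}$. The hard instance is
$$f_i^U(x)=\chi(x)\,\bar f_i(U^\top x)+P(x),$$
where
$$\chi(x)=\psi\Big(3-\frac{\|x\|}R\Big),\qquad P(x)=Q\int_0^{\|x\|}\psi\Big(\frac tR-1\Big)dt.$$
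Let $F^U$ be its average.

**Lemma 3 (Admissibility).** *There are $Q,R$, independent of $d$ and $U$, such that this instance satisfies the assumptions of Section 2 with initial gap at most $C_3TG\lambda$, for an absolute constant $C_3$. Moreover, $\|\nabla F^U(x)\|>\epsilon$ if $\|x\|\ge2R$ or if $U^\top x$ has an unfinished block.*

*Proof of Theorem 1.* Take $T=\lfloor\Delta/(C_3G\lambda)\rfloor$, and suppose first that $T\ge1$. Draw $U$ uniformly. Consider an algorithm making $T\lfloor m/2\rfloor$ queries, counting its output as the last one. Divide the queries into $T$ phases of equal length.

We reveal the columns of $U$ gradually. When index $i$ is queried in phase $j$, reveal $u_{j,i}$. At the end of that phase, reveal the rest of block $j$. Consider the *simulated run*, in which each query is answered after revealing its column, with all columns that are still hidden replaced by zero.

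In this run, the next query and the choice of columns to reveal depend only on the random seed and the columns already revealed. By induction, given this information, the hidden columns form a uniform orthonormal system in the orthogonal complement of the revealed ones. For a query with $\|x\|<3R$ and a hidden column $u$, Markov's inequality gives
$$\Pr\big(|\langle u,x\rangle|\ge\tau/4\big)\le\frac{144R^2}{\tau^2(d-mT)}.$$
There are at most $(mT)^2$ such pairs. For large $d$, with probability at least $3/4$, all these inner products are below $\tau/4$ in absolute value. Assume this event.

We claim that every simulated answer is correct. If $\|x\|\ge3R$, the answer does not involve $U$. Otherwise, suppose the query $(x,i)$ lies in phase $j$. Then $U^\top x$ belongs to the open set on which all hidden coordinates have absolute value below $\tau/4$. Every block $k\ge j$ has at least $m/2$ hidden coordinates, so on this set
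$$a(y_k)>\tfrac34\tau\sqrt{m/2}>2w.$$
It follows that $h(a(y_k))$ is constant there, and that $A(y_k)$ and the first factor of $B(y_k)$ equal $1$. In particular, $\Gamma_k=0$ for $k>j$. The function $b$ ignores coordinates in $(-\tau,\tau)$, and the coordinate $y_{j,i}$ has been revealed. So $\bar f_i$ does not depend on the hidden coordinates on this set, which proves the claim.

The real and simulated runs therefore coincide. Each query has $\|x\|\ge3R$ or leaves block $T$ unfinished, so none is $\epsilon$-stationary by Lemma 3. By averaging, some fixed $U$ makes the algorithm fail with probability at least $3/4$. By (8), the complexity is at least $T\lfloor m/2\rfloor-1\ge c\Delta\Lambda^*$.

If $T=0$, then (8) gives $\Delta\Lambda^*=O(N)$. In both cases it remains to prove the lower bound $cN$, for which a standard quadratic suffices. With independent uniform signs $\varsigma_i$, let
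$$f_i(x)=\tfrac12L_0\|x\|^2-4\epsilon\sqrt m\,\varsigma_ix_i,\qquad x\in\mathbb R^m.$$
Each component is $L_0$-smooth, and the gap is $8\epsilon^2/L_0\le\Delta$. The variance is at most $16m\epsilon^2$, which is admissible in (1) for $c_0\le1/16$.

Since $\partial_iF=L_0x_i-4\epsilon\varsigma_i/\sqrt m$, an $\epsilon$-stationary point has $\varsigma_ix_i\le0$ for at most $m/16$ indices. After at most $m/2$ queries, at least $m/2$ signs are unseen. Given the output, each of these satisfies $\varsigma_ix_i\le0$ independently with probability at least $1/2$. By Hoeffding's inequality, the success probability is at most $e^{-cm}<1/2$. ∎

## B Proof of Theorem 2

For $\epsilon\le g<\bar G$, the first entry in $\Lambda(g)$ exceeds $\Lambda^*$. The second entry is therefore at most $\Lambda^*$, that is,
$$\ell(g)\le\Lambda^*\epsilon g/\sqrt N\qquad(\epsilon\le g<\bar G). \tag{9}$$

Fix an epoch and condition on the past. Write $s_k=\|x_{k+1}-x_k\|$ and $\beta_k=s_k\|v_k\|\in\{D/q,D\}$. A long step has $\|v_k\|\ge\bar G/2$ and $\beta_k=\theta\bar G^2/L(\bar G)$. A short step has $\|v_k\|>\epsilon/2$ and $\beta_k\le\theta^3/\Lambda^*$. With (5), this gives
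$$L_1s_k\le\frac{L(\|v_k\|)s_k}{\|v_k\|}=\frac{\beta_kL(\|v_k\|)}{\|v_k\|^2}\le\begin{cases}4\theta&\text{for a long step,}\\4\theta^3/\sqrt N&\text{for a short step.}\end{cases} \tag{10}$$
In particular, (4) applies to every step.

**Estimator error.** Let $e_k=v_k-\nabla F(x_k)$. Call the epoch *good* if all its estimates satisfy $\|e_k\|\le\epsilon/8$. Initially, $\mathbb E\|e_0\|^2\le\theta^2\epsilon^2$.

Suppose $\|e_k\|\le\epsilon/8$ and step $k$ is short. Then $\|\nabla F(x_k)\|\le\frac54\|v_k\|$. By Assumption 1 and (10), the gradient norm on $[x_k,x_{k+1}]$ is at most $\frac54(1+4\theta)\|v_k\|\le2\|v_k\|$. Since $\epsilon<2\|v_k\|<\bar G$, we may use (9). The increment $e_{k+1}-e_k$ has conditional mean zero, and its conditional root mean square is at most
$$\ell(2\|v_k\|)\,s_k\le\frac{2\Lambda^*\epsilon}{\sqrt N}\cdot\frac Dq=\frac{2\theta\sqrt N\epsilon}q.$$

Stop $e_k$ when its norm first exceeds $\epsilon/8$ or the short steps end. The stopped value has second moment at most
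$$\theta^2\epsilon^2+4\theta^2N\epsilon^2/q\le2\theta^2\epsilon^2.$$
By Markov's inequality, the epoch is good with probability at least $1-128\theta^2>0.98$.

**Descent.** Let $\delta$ be the sum (6) with $\nabla F(x_k)$ in place of $g_k$. By (4), we always have $F(y_j)-F(z_j)\le\delta$. In a good epoch, each step has $\|e_k\|\le\|v_k\|/4$, so by (10) its term in $\delta$ is at most
$$-\tfrac34\beta_k+\tfrac52\theta\beta_k\le-\tfrac12\beta_k.$$
If a good epoch ends because $\|v_k\|\le\epsilon/2$, then $y_j$ is $\epsilon$-stationary. If it ends otherwise, then $\sum_k\beta_k\ge D$. Hence $\delta\le-D/2$ on the event
$$W_j=\{\text{epoch }j\text{ is good and }\|\nabla F(y_j)\|>\epsilon\}.$$

**The test.** In (1), condition on the path. Short steps have length at most $2D/(q\epsilon)$, and a long step has length at most $2D/\epsilon$. The inner-product terms of $\hat\delta-\delta$ are independent and centered, with total variance at most $8D^2N/q\le8\theta^2D^2$. By (10), the sum of the remaining terms has expected absolute value at most
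$$\tfrac12\sum_kL_1s_k^2\,\mathbb E\|g_k-\nabla F(x_k)\|\le4\theta^3D+4\theta^2D.$$
Thus $\mathbb E|\hat\delta-\delta|\le4\theta D$. Checking the signs of $\delta$ and $\hat\delta$ shows that
$$F(z_{j+1})-F(z_j)\le\delta\,\mathbf 1\{\hat\delta<0\}\le\min\{\delta,0\}+|\hat\delta-\delta|.$$
In (2) the test is exact, so the left side is at most $\min\{\delta,0\}$. In both settings,
$$\mathbb E[F(z_{j+1})-F(z_j)]\le-\tfrac D2\Pr(W_j)+4\theta D.$$

Summing over the epochs gives
$$\frac1J\sum_j\Pr(W_j)\le\frac{2\Delta}{JD}+8\theta\le0.18.$$
The output therefore fails with probability at most $0.18+0.02<1/4$.

**Number of queries.** Each epoch makes $O(N)$ queries, so the total is $O(NJ)=O(N+\Delta\Lambda^*)$. ∎

## C Proofs of the Auxiliary Lemmas

### C.1 Proof of Lemma 1

Outside a closed convex set, the distance $\rho$ to that set satisfies $\|\nabla\rho\|=1$ and $\|\nabla^2\rho\|\le1/\rho$. Our functions of $a$ and $b$ vary only where the corresponding distance is at least $w\ge\lambda$.

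*Part 1.* Clearly $H\ge0$ and $H(0)=Th(4w)$, where
$$h(4w)=8G\lambda+\frac2\kappa\int_0^{4G}\frac{u\,du}{L(u)}\le8G\lambda+\frac{32G^2}{\kappa L(G)}\le CG\lambda.$$
The Hessian of $H$ is block diagonal, with norm at most $2\kappa L(\nu)+2\nu/w$. Since $w\ge2r\ge2\nu/(\kappa L(\nu))$, this is at most $3\kappa L(\nu)$.

*Parts 2 and 3.* Let $S_j=\sum_{k<j}A(y_k)$. On the support of $\Gamma_j$ we have $A(y_j)=1$, $S_j\le1/2$ and $\|y_j\|\le6w$. In particular, these supports are disjoint.

Since $\psi\ge0$ has bounded second derivative, $\psi'^2\le C\psi$. Hence $\|\nabla S_j\|^2\le CS_j/\lambda^2$. Also $\nabla^2S_j$ is block diagonal, with norm at most $C/\lambda^2$. The product rule now gives, uniformly in $T$,
$$\|\nabla\Gamma_j\|\le C/\lambda,\qquad\|\nabla^2\Gamma_j\|\le C/\lambda^2.$$

Let $e=m^{-1/2}(1,\dots,1)$, so that $\phi=21\epsilon\sum_j\Gamma_j\langle e,y_j\rangle$. On the support of $\Gamma_j$, we have $\operatorname{rms}(\sqrt m\,y_{j,i})=\|y_j\|\le6w$. Thus each $\phi_i$ is bounded, and
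$$|\phi|/\lambda+\|\nabla\phi\|+\lambda\|\nabla^2\phi\|\le C\epsilon w/\lambda, \tag{11}$$
$$\operatorname{rms}(\nabla\phi_i)+\lambda\operatorname{rms}(\nabla^2\phi_i)\le C\epsilon(\sqrt m+w/\lambda). \tag{12}$$

To bound $w/\lambda$, we use $L_1\epsilon\le L_0$. For $0\le u\le4G$,
$$L(u)\ge\tfrac12L(u+\epsilon)\ge\frac{(u+\epsilon)L(G)}{10G}.$$
Inserting this in the definition of $r$ and using $\lambda\ge G/L(G)$ gives
$$w/\lambda\le C\log(1+4G/\epsilon). \tag{13}$$

The constants in (11)–(13) do not depend on $c_0,C_1,C_2$. Choose $C_1$ so that the right side of (11) is at most $G$ whenever $G\ge C_1\epsilon$. Since $G/\lambda\le L(G)/8$, part 2 follows.

With $C$ as in (12), choose $C_2\ge4C$ and $c_0\le\min\{1/16,(4C)^{-2}\}$. Because $G/\epsilon\le C_1\sqrt N$, (13) gives $w/\lambda\le\sqrt m$ once $N$ exceeds an absolute constant. The right side of (12) is then at most $2C\epsilon\sqrt m$, and part 3 follows.

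*Part 4.* Near a point that is not steep, $A$ and $B$ equal $1$ on unfinished blocks and $0$ on the others. So $\Gamma_j$ is the indicator that $j$ is the first unfinished block. ∎

### C.2 Proof of Lemma 2

For a block $z$, let $u=(\tau\mathbf 1-z)_+$. Where the respective distance is positive,
$$\nabla a=-u/a,\qquad(\nabla b)_i=\operatorname{sign}(z_i)(|z_i|-\tau)_+/b.$$
Where it is zero, interpret the gradient as zero. Then
$$ab\,\langle\nabla a,\nabla b\rangle=\sum_iu_i(u_i-2\tau)_+\ge0,\qquad\langle\nabla b,z\rangle\ge0. \tag{14}$$
Hence the block gradient $h'\nabla a+p'\nabla b$ of $H$ has norm at least $\max\{h',p'\}$.

If some block has $b\ge\frac32w-\lambda$, pair $v$ with $\nabla b$ in that block. By (14) and Lemma 1, $\|v\|\ge4G-G$.

Otherwise every block has $\|\mu y_j\|\le6w\mu\le\epsilon$. Consider a block attaining $\nu$. If $y$ is steep, it gives $\|v\|\ge4G-G-\epsilon\ge2G$. If $y$ is not steep, then $\|\nabla\phi\|\le21\epsilon$, and it gives $\|v\|\ge\nu-22\epsilon$.

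It remains to treat a point that is not steep and has an unfinished block. In the first such block, $b<\frac32w<a$, and the gradient of $\bar F$ is
$$\zeta=h'\nabla a+p'\nabla b-21\epsilon\,e.$$
Sum the inequalities $u_i^2\le2\tau u_i+u_i(u_i-2\tau)_+$ and divide by $a^2$. This gives
$$1\le\frac{8w}a\langle\nabla a,-e\rangle+\frac ba\langle\nabla a,\nabla b\rangle\le6\big(\langle\nabla a,-e\rangle+\langle\nabla a,\nabla b\rangle\big),$$
where both inner products are non-negative. Therefore
$$\|\zeta\|\ge\langle\zeta,\nabla a\rangle\ge h'+\tfrac16\min\{p',21\epsilon\}.$$

If $p'\ge21\epsilon$, this exceeds $3\epsilon$. Otherwise, add six times this inequality to the triangle inequality $\|\zeta\|\ge21\epsilon-h'-p'$ to get $7\|\zeta\|\ge21\epsilon$. In both cases $\|v\|\ge\|\zeta\|-\epsilon\ge2\epsilon$. ∎

### C.3 Proof of Lemma 3

Drop the superscript $U$ and write $y=U^\top x$. In this proof, the constants in $O(\cdot)$ may depend on everything except $R$, $d$ and $U$.

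**Choice of $Q$ and $R$.** Each $\bar f_i$ is Lipschitz, so it is $O(R)$ on the support of $\chi$ when $R\ge1$. Also $\nabla\chi=O(1/R)$ and $\nabla^2\chi=O(1/R^2)$. Thus the gradient of $\chi(x)\bar F(y)$ is $O(1)$. Choose $Q$ to exceed this bound by $G$. Then
$$\|\nabla F(x)\|\ge G\qquad\text{for }\|x\|\ge2R. \tag{15}$$

Next choose $R$ so large that $Q/R\le\epsilon/(6w)$ and
$$\big\|\nabla^2f_i(x)-\chi(x)\,U\nabla^2\bar f_i(y)U^\top\big\|\le L_0/4. \tag{16}$$
This is possible because the left side is $O(1/R)$.

For $\|x\|<2R$, we have $U^\top\nabla F(x)=\nabla\bar F(y)+\mu y$ with $0\le\mu\le Q/R$. So the lower bounds of Lemma 2 apply to $\|\nabla F(x)\|$. Together with (15), this proves the last claim of the lemma.

**Hessian bounds.** Write $t=\|\nabla F(x)\|$. If $t<G$, then $\|x\|<2R$, the point $y$ is not steep, and $\nu\le t+22\epsilon$. Each $\phi_i$ is linear near $y$. By Lemma 1, (16) and $L_1\epsilon\le L_0$,
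$$\|\nabla^2f_i(x)\|\le3\kappa L(t+22\epsilon)+\tfrac14L_0\le\big(69\kappa+\tfrac14\big)L(t)\le\tfrac12L(t). \tag{17}$$
For any value of $t$, Lemma 1 and (16) also give
$$\|\nabla^2F\|\le\big(12\kappa+\tfrac18+\tfrac14\big)L(G)\le\tfrac12L(G), \tag{18}$$
$$\operatorname{rms}(\nabla^2f_i)\le\big(12\kappa+\tfrac14\big)L(G)+\tfrac12\ell(G)\le\ell(G). \tag{19}$$

**Assumption 1.** By (17) and (18), $\|\nabla^2F\|\le\frac12L(\|\nabla F\|)$. By Grönwall's inequality, $L(\|\nabla F\|)$ grows by a factor at most $\exp(1/2)<2$ along a segment of length at most $1/L_1$. Integration gives the required smoothness. Moreover $F\ge-G\lambda$ and $F(0)=H(0)$, so the gap is at most $C_3TG\lambda$.

**Assumption 2.** If the gradient norm reaches $G$ somewhere on the segment, integrate (19) and use that $\ell$ is non-decreasing. Otherwise, integrate (17) and use $L\le\ell$.

**Assumption 3.** A uniform index gives an unbiased gradient. The only part of $f_i$ that depends on $i$ is $-\chi\phi_i$. Hence, in setting (1), the standard deviation of the gradient is at most
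$$\operatorname{rms}(\nabla\phi_i)+O(1/R)\le\sigma/2+O(1/R).$$
Enlarging $R$ makes this at most $\sigma$. ∎
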